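\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newcommand{\Dm}{\mathcal{D}_m}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{Extremal distributions for weighted sums of iid random variables on $[0,1]$
can need exponentially many support points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $X_1,\ldots,X_n$ be i.i.d.\ on $[0,1]$ with mean $m$. Meester proved for $n=2$, and conjectured
for all $n$, that a distribution maximizing $\PP(X_1+\cdots+X_n\le t)$, $0\le t<mn$, has at most
three support points. We ask how much of this remains true when the summands carry positive weights.
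For $n=2$, three points suffice for all weights. For every $n\ge3$ they do not: there are weights
arbitrarily close to $1$, a mean close to $1$ and a threshold for which every maximizer has at least
$\max\{4,2^{n/12-8}\}$ support points. Furthermore, for any fixed $m\in(0,1)$, one can choose $n$,
nearly equal weights and a threshold so that the part of every maximizer above $1/2$ approximates
any prescribed distribution, up to location and scale. The case of exactly equal weights is not
decided by these results.
\end{abstract}

\textbf{Keywords:} weighted sums of iid random variables, tail probabilities, extremal
distributions, progression-free sets.

\textbf{AMS Subject Classification:} 60E15.

\section{A three point conjecture}

Problem 86-6 of \emph{SIAM Review}, which comes from audit sampling, asks which distribution on
$[0,1]$ with mean $m$ makes it most likely that the sum of $n$ independent draws is at most $t$.
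The proposed answer was a two point distribution. Meester~\cite{meester} solved the case $n=2$,
found that a third point is sometimes needed, and put forward a conjecture whose main assertion is:
\begin{quote}
Whatever the values of $n$, $m$ and $0\le t<mn$, a maximizing distribution has no more than three
support points.
\end{quote}
Tail bounds such as Hoeffding's~\cite{hoeffding63} apply to weighted sums as well, and the Lagrange
method of Mattner~\cite{mattner}, on which \cite{meester} rests, does not require equal weights
either. One might therefore expect the three point property to extend to the following problem:
\begin{quote}
Let $w_1,\ldots,w_n>0$, $0<m<1$ and $0\le t<m\sum_i w_i$. Write $\Dm$ for the set of distributions
on $[0,1]$ with mean $m$, and $S=w_1X_1+\cdots+w_nX_n$, with the $X_i$ i.i.d.\ $\mu$. How many
support points are needed to attain $p_w(m,t)=\sup_{\mu\in\Dm}\PP_\mu(S\le t)$?
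\end{quote}
The event $\{S\le t\}$ is closed, so its probability is upper semicontinuous on the weakly compact
set $\Dm$, and maximizers exist. As in~\cite{meester}, they are called \emph{extremal}.

For two summands the expectation is correct.

\begin{theorem}\label{two}
Let $n=2$. For all positive weights and all $m$ and $t$, some extremal distribution has at most
three support points.
\end{theorem}

For every larger $n$ it fails, however little the weights are allowed to differ.

\begin{theorem}\label{many}
For every $n\ge3$ there is a $\gamma_n>0$ with the following property. For every $\delta>0$ there
are weights $w_1,\ldots,w_n\in[1-\delta,1+\delta]$, a mean $m$ (close to $1$) and a threshold
$t<m\sum_i w_i$ such that each $\mu\in\Dm$ with
\[ \PP_\mu(S\le t)\ge(1-\gamma_n)\,p_w(m,t) \]
has at least $\max\{4,\,2^{n/12-8}\}$ support points. For $n=3$ one may take the weights $(1,1,w)$,
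with any $w>1$ close enough to $1$.
\end{theorem}

Note that $\gamma_n$ does not depend on $\delta$. If $n$ may be chosen freely, the mean can be fixed
in advance and the shape of the extremal distributions can be dictated.

\begin{theorem}\label{shape}
Let $0<m<1$, let $\delta>0$, and let $F$ be any distribution on the real line. There are $n$ and
$w_1,\ldots,w_n\in[1-\delta,1+\delta]$ such that, for $t=2$, the following holds. If $X$ has an
extremal distribution, then the conditional distribution of $X$ given $X>1/2$ is, after an
increasing affine map, within L\'evy distance $\delta$ of $F$.
\end{theorem}

Taking $F$ continuous shows that, for each fixed $m$, the number of support points needed is
unbounded.

Theorem~\ref{two} is proved first, after which earlier work is discussed. In
Section~\ref{limit}, a family of problems with nearly equal weights is reduced to a limit problem in
which the indicator of a half line is replaced by a step function that can be designed. Three
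designs follow: one forcing four points (Section~\ref{four}), one forcing exponentially many
(Section~\ref{expo}), and one forcing a given shape (Section~\ref{anyshape}).
Section~\ref{after} returns to the conjecture.

\subsection{The case $n=2$}

\textbf{Proof of Theorem~\ref{two}.}
One has $\PP_\mu(S\le t)=\iint K\,d\mu\,d\mu$, where
\[ K(x,y)=\tfrac12\one\{w_1x+w_2y\le t\}+\tfrac12\one\{w_1y+w_2x\le t\}. \]
Call a point low if it is at most $t/(w_1+w_2)$, and high otherwise. Then $K=1$ on pairs of low
points and $K=0$ on pairs of high points. So if the high part of $\mu$ is held fixed, the
probability is an affine function of the low part. By Carath\'eodory's theorem, the low part can be
replaced by at most two low atoms, with the same mass and first moment, without decreasing the
probability. The same can then be done with the high part.

It remains to treat an extremal $\mu$ with low atoms $x_1<x_2$ and high atoms $y_1<y_2$. Put
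$k_{ij}=K(x_i,y_j)$ and
\[ \alpha=k_{21}-k_{22}\ge0,\qquad \beta=k_{12}-k_{22}\ge0,\qquad
   \kappa=k_{11}-k_{12}-k_{21}+k_{22}. \]
The signed measure
$\nu=s(\delta_{x_2}-\delta_{y_2})+u(\delta_{x_1}-\delta_{x_2})+v(\delta_{y_1}-\delta_{y_2})$
has total mass zero, and
\[ Q:=\iint K\,d\nu\,d\nu=(1-2k_{22})s^2+2\alpha sv-2\beta su+2\kappa uv. \]
We look for $\nu\ne0$ with first moment zero and $Q\ge0$. If $\kappa\le0$, take $s=0$. The moment
condition then gives $uv<0$, so $Q\ge0$. If $\kappa>0$, the $k_{ij}$ are not all $1$, so
$k_{22}\le1/2$. On the plane $\alpha s+\kappa u=0$ one then has
$Q=(1-2k_{22}+2\alpha\beta/\kappa)s^2\ge0$, and this plane contains a nonzero $\nu$ with first
moment zero.

Along the line $\mu+\lambda\nu$ the probability is a convex quadratic in $\lambda$ with a local
maximum at $0$, hence constant. Increase $\lambda$ until an atom disappears.~\qed

\subsection{Related results}

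If the summands are independent but may have different distributions, the probability is linear in
each distribution, and two points per summand suffice for all weights; this goes back to
Hoeffding~\cite{hoeffding55}. For two i.i.d.\ summands under $k$ moment conditions, Hoeffding and
Shrikhande~\cite{hs} showed that $2k+2$ points suffice. The reduction to four atoms above is the
weighted form of their result for $k=1$.

For i.i.d.\ nonnegative summands with equal weights, {\L}uczak, Mieczkowska and
\v{S}ileikis~\cite{lms} conjectured that the upper tail is maximized by one of two explicit two point
distributions. Chi, Sun and Wang~\cite{csw} recently proved this. Applied to $1-X_i$, their theorem
settles Meester's problem for $t\ge n-1$, with two support points.

Large supports do appear in a different i.i.d.\ problem. Bellec and Fritz~\cite{bf} maximize the
probability of strict homogeneous inequalities such as $X_1+X_2+X_3<2X_4$, and show that in this
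example no finitely supported distribution is optimal. There the coefficients have both signs, the
mean is free, and the gain comes from breaking ties. In the present problem ties already count as
successes. We know of no earlier example with positive weights and a single mean constraint that
needs more than three points.

The constructions below borrow three familiar devices. These are the progression-free set defined by
ternary digits~\cite{et}, the minimization of a collision probability by a uniform distribution (as
in Motzkin and Straus~\cite{ms}), and the encoding of combinatorial constraints in one subset sum
equation (as in Karp~\cite{karp}).

\section{A limit problem}\label{limit}

\paragraph{The weights.}
A \emph{design} consists of an integer $r\ge2$, a constant $c>0$, and a list of $n_0>r$ pairs
$(a_i,\eta_i)$ with $|a_i|\le1$ and $\eta_i\ge0$. Repeat each pair $N$ times, so that there are
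$n=Nn_0$ pairs, and put $k=n-r$. For small $h>0$ define
\begin{equation}\label{weights}
w_i=1+ha_i+\tau\eta_i,\qquad \tau=\frac{c\,(1-m)}{k\,m},\qquad t=r.
\end{equation}
For a set $I$ of indices write $a(I)=\sum_{i\in I}a_i$, and similarly $\eta(I)$ and $w(I)$. Let
\begin{align*}
C_N&=\#\{I:\ |I|=r,\ a(I)<0\},\\
H_N(u)&=\#\{I:\ |I|=r,\ a(I)=0,\ \eta(I)\le u\},
\end{align*}
and $\psi_k(x)=(1-cx/k)_+^k$. Two ways of letting $\tau\to0$ are considered:
\[ \text{(A)}\quad N=1 \text{ and } m\uparrow1;\qquad\qquad
   \text{(B)}\quad m \text{ fixed and } N\to\infty. \]
In both, $N^{-r}C_N$, $N^{-r}H_N$ and $\psi_k$ converge, uniformly on $[0,\infty)$, to limits $C$,
$H$ and $\psi$. In (A) these are just $C_1$, $H_1$ and $\psi_k$; in (B), $\psi(x)=e^{-cx}$. If $h$
and then $\tau$ are small, $1-h\le w_i\le1+2h$ and $t<m\sum_iw_i$.

\paragraph{The functional.}
For an integrable random variable $Z\ge0$, let $T$ be the sum of $r$ independent copies of $Z$, and
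define
\[ \Phi(Z)=\psi(\EE Z)\,\bigl(C+\EE H(T)\bigr),\qquad \Phi^*=\sup_Z\Phi(Z). \]
The idea is that $S\le r$ happens mainly when $r$ summands are near $1$ and the others are near $0$.
If the former are written as $1-\tau Z_i$, the second factor counts the positions they can occupy.
The first factor is the price of this shift under the mean constraint.

\begin{lemma}\label{reduction}
Fix a design and one of (A), (B). Suppose that $\Phi^*>0$ and, in case (B), that $C>0$. For every
$0<\epsilon<1$ there are $\gamma,h_0>0$ such that the following holds for each $0<h<h_0$ and all
sufficiently small $\tau$. Let $X$ have a distribution in $\Dm$ with
$\PP(S\le r)\ge(1-\gamma)p_w(m,r)$, and let $Z$ be distributed as $(1+2h)(1-X)/\tau$ given
$X\ge1-h^2$. Then
\[ (1-\epsilon)\,m\le\PP(X\ge1-h^2)<1\qquad\text{and}\qquad\Phi(Z)\ge\Phi^*-\epsilon. \]
\end{lemma}

\noindent\textbf{Proof.}
Let $\Lambda=N^rm^r(1-m)^k$. The symbol $o(1)$ refers to the limit in which first $\tau\to0$ and
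then $h\to0$, and is uniform in the distribution of $X$. Note that $H$ is bounded, and that
$\psi(\theta x)\to\psi(x)$ uniformly in $x\ge0$ as $\theta\to1$.

\emph{Lower bound.} Fix a bounded $Z^*\ge0$ with $\Phi(Z^*)>0$, and put $y=\EE Z^*/(1-h)$. Let
$X=1-\tau Z^*/(1-h)$ with probability $q^*=m/(1-\tau y)\ge m$, and $X=0$ otherwise. By
(\ref{weights}),
\[ 1-q^*=(1-m)\Bigl(1-\frac{cy}{k(1-\tau y)}\Bigr), \]
which is positive for small $h$ and $\tau$, so this defines a member of $\Dm$. Suppose that the set
$I$ of nonzero summands has size $r$. If $a(I)<0$, then $S\le w(I)\le r$ for small $\tau$. If
$a(I)=0$, then $S\le r+\tau\eta(I)-\tau\sum_{i\in I}Z_i^*$. Summing over $I$ gives
$\PP(S\le r)\ge\Lambda(\Phi(Z^*)-o(1))$. Truncating a variable beyond the last jump of $H$ does not
decrease $\Phi$, so bounded variables suffice to approach $\Phi^*$, and
\begin{equation}\label{lower}
p_w(m,r)\ge\Lambda\,(\Phi^*-o(1)).
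\end{equation}

\emph{Upper bound.} Now let $X$ have any distribution in $\Dm$. Put $\rho=h^2$,
$q=\PP(X\ge1-\rho)$ and $\theta=(1-\rho)q/m$. By Markov's inequality $\theta\le1$. Define $Z$ as in
the statement ($Z=0$ if $q=0$) and put $x=\EE Z$. Then
\begin{equation}\label{budget}
\beta:=\EE[1-X;\,X<1-\rho]=1-m-\frac{q\tau x}{1+2h}
\le(1-m)\Bigl(1-\frac{c\,\theta x}{k(1+2h)}\Bigr).
\end{equation}
Split the event $\{S\le r\}$ according to the set $I=\{i:X_i\ge1-\rho\}$. Necessarily
$(1-\rho)w(I)\le r$. For small $h$ this excludes $|I|>r$. It also excludes $|I|=r$ with $a(I)>0$,
because the possible positive values of $a(I)$ are bounded away from zero, independently of $N$.

The summands outside $I$ satisfy $\sum_{j\notin I}X_j\le u_I:=2(r-(1-\rho)w(I))$. Here $u_I\le2r$
always, and $u_I\le4rh$ if $|I|=r$. Define $\lambda$ by $e^{-\lambda(1-\rho)}=\rho$, so that
$\lambda h\to0$ as $h\to0$. By convexity, $e^{-\lambda z}\le1-z$ on $[0,1-\rho]$. Therefore
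\begin{equation}\label{outside}
\PP\Bigl(X_j<1-\rho\text{ for all }j\notin I,\ \sum_{j\notin I}X_j\le u_I\Bigr)
\le e^{\lambda u_I}\beta^{\,n-|I|}.
\end{equation}
The sets with $|I|<r$ thus contribute at most $r\,e^{2r\lambda}n^{r-1}(1-m)^{k+1}$ in total. This is
$\Lambda\cdot o(1)$, since $(1-m)/N\to0$ and $m$ stays away from zero.

Let $|I|=r$. The summands in $I$ are independent of the others, and all of them are at least
$1-\rho$ with probability $q^r$. If $a(I)=0$, the event $S\le r$ further requires
$\sum_{i\in I}w_i(1-X_i)\ge\tau\eta(I)$, which has conditional probability at most
$\PP(T\ge\eta(I))$. So these sets contribute at most
$e^{4r\lambda h}\beta^kq^r(C_N+\EE H_N(T))$. With (\ref{budget}) this gives
\begin{equation}\label{upper}
\PP(S\le r)\le\Lambda\,(G+o(1)),\qquad G:=\theta^r\,\psi(\theta x)\,\bigl(C+\EE H(T)\bigr).
\end{equation}

\emph{Conclusion.} For $X$ as in the statement, $q<1$, since otherwise $|I|=n>r$ and
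$\PP(S\le r)=0$. By (\ref{lower}) and (\ref{upper}), $G\ge(1-\gamma)\Phi^*-o(1)$. It now suffices to
show that $1-\theta=O(\gamma)+o(1)$, because $q\ge\theta m$, and $G-\Phi(Z)\to0$ uniformly as
$\theta\to1$.

In case (A) this follows from $1-q\le(1-m)/\rho$. In case (B), let $\tilde Z$ equal $Z$ with
probability $\theta$ and $0$ otherwise. Then
\[ \Phi^*\ge\Phi(\tilde Z)\ge G+(1-\theta^r)\,C\,\psi(\theta x)
   \ge G+(1-\theta^r)\,\frac{C\,G}{C+\sup H}, \]
and the claim follows because $C>0$.~\qed

\medskip
In the lemma, $X$ has a support point below $1-h^2$ in addition to those that correspond to the
support of $Z$. Hence, for a given $n$, the following suffices to obtain Theorem~\ref{many} with the
bound $v+1$: a design with $n_0=n$ for which, in case (A),
\begin{equation}\label{gap}
\sup\{\Phi(Z): Z\text{ takes at most } v\text{ values}\}<\Phi^*.
\end{equation}

\section{Four points for $n\ge3$}\label{four}

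Take $r=2$, $c=5k/2$, and a number $b>3$ to be fixed below. The first three pairs are $(0,\frac12)$,
$(0,\frac12)$ and $(0,b-\frac12)$, and any further pairs are $(1,0)$. In case (A),
\[ C=0,\qquad H(u)=\one\{u\ge1\}+2\cdot\one\{u\ge b\},\qquad \psi(x)=(1-5x/2)_+^k. \]
Write $x=\EE Z$, $W=\EE H(T)$ and $g(p)=2p-p^2$. Only $x<2/5$ matters, since otherwise $\Phi(Z)=0$.

\subsection{Two valued $Z$}

A constant $Z$ has $W=0$. Let $Z$ take the values $z_0<z_1$, the latter with probability $p$. Then
$2z_0\le2x<1$. If $z_0+z_1<1$, then $W>0$ requires $z_1\ge1/2$, and so $W\le4x^2$. If
$z_0+z_1\ge1$, then $p\le1/2$, whence $x\ge p(z_0+z_1)$, and there are three possibilities:
\begin{center}
\begin{tabular}{lll}
case & $W$ & bound on $p$\\ \hline
$2z_1<b$ & $g(p)$ & $p\le x$\\
$z_0+z_1<b\le2z_1$ & $2p+p^2$ & $p\le2x/3$\\
$b\le z_0+z_1$ & $3g(p)$ & $p\le x/b$
\end{tabular}
\end{center}
For $x\le2/5$, both $4x^2$ and $4x/3+4x^2/9$ are at most $g(x)$. So in every case
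\[ W\le W_2(x):=\max\{g(x),\,3g(x/b)\}\le2x. \]

\subsection{Comparison with $\{0,1,b\}$}

Let $Z$ take values in $\{0,1,b\}$, with mean $x$ and $\PP(Z=b)=p$, where $0\le p\le x/b$. Then
$s:=\PP(Z\ge1)=x-(b-1)p$, and
\[ W=g(s)+2g(p),\qquad \frac{dW}{dp}=4(1-p)-2(b-1)(1-s). \]
The end points $p=0$ and $p=x/b$ give $g(x)$ and $3g(x/b)$. At the right end point $s=p$, and the
derivative is negative because $b>3$. At the left end point it is positive if
$x>x_b:=(b-3)/(b-1)$. For such $x$, therefore, some $p$ gives $W>W_2(x)$.

Choose $b$ so close to $3$ that $2x_b<\max_x\psi(x)g(x)$. Then the maximum of the continuous
function $\psi W_2$ on $[0,2/5]$ is attained in $(x_b,2/5)$, where a three valued $Z$ does strictly
better. This is (\ref{gap}) with $v=2$, and proves the bound $4$ in Theorem~\ref{many}.

For $n=3$ the weights are $1+\tau/2$, $1+\tau/2$ and $1+(b-\frac12)\tau$, and every small $\tau>0$
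is allowed. Dividing the weights and the threshold by $1+\tau/2$ proves the last sentence of the
theorem.

\section{Exponentially many points}\label{expo}

In view of Section~\ref{four}, assume $n>120$. Put
\[ \ell=\lfloor(n-6)/12\rfloor,\qquad r=\ell+2,\qquad M=3^\ell,\qquad L=2^\ell. \]
We establish (\ref{gap}) for $v=L/64$. As $\ell\ge(n-17)/12$, one has $v\ge2^{n/12-8}$, so this
completes the proof of Theorem~\ref{many}.

\subsection{The step function}

Consider the set of $L$ integers
\[ A=\Bigl\{1+\sum_{i=0}^{\ell-1}e_i3^i:\ e_i\in\{1,2\}\Bigr\}\subset[(M+1)/2,\,M], \]
whose average is $(3M+1)/4$. The set $2A=\{2z:z\in A\}$ consists of those $j\in\{M+1,\ldots,2M\}$ for
which $j-M-1$ has no ternary digit $1$. If $z\ne z'$ belong to $A$, then $z+z'-M-1$ does have a digit
$1$, so $z+z'\notin2A$. Define
\[ E=\{0\}\cup A\cup\bigl(\{M+1,\ldots,2M+1\}\setminus2A\bigr). \]
Let $\lfloor u\rfloor_E$ be the largest element of $E$ not exceeding $u$. The function to be
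realized is
\begin{equation}\label{target}
H(u)=\min\{\lfloor u\rfloor_E,\,2M\}.
\end{equation}
Its deficit $d(u)=u-H(u)$ satisfies $d(u)\ge\Delta(u):=\dist(u,E)$ and, for distinct $z,z'\in A$,
\begin{equation}\label{values}
d(0)=d(z)=d(z+z')=0,\qquad d(2z)=1.
\end{equation}
Moreover,
\begin{equation}\label{double}
2\Delta(z)+\Delta(2z)\ge1\qquad\text{for all real }z\ge1/2.
\end{equation}
To see this, let $e$ be a point of $E$ nearest to $z$. If $e=0$, then $2\Delta(z)=2z\ge1$. Otherwise
$2e$ is an integer outside $E$, so $1\le\Delta(2e)\le\Delta(2z)+2\Delta(z)$.

\subsection{A design with $n$ pairs}

The function (\ref{target}) has exponentially many jumps, but it can be generated by few weights.

\begin{lemma}\label{paths}
There are $n$ pairs $(a_i,\eta_i)$ for which $C_1\ge1$ and $H_1$ equals (\ref{target}) on
$[0,\infty)$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\varphi(j)$ be the smallest element of $E$ that is at least $j$. Then (\ref{target}) is the
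number of $j\in\{1,\ldots,2M\}$ with $\varphi(j)\le u$. We first represent the numbers $\varphi(j)$
as path lengths in an acyclic directed multigraph.

The vertices are $o$, $o'$ and $(\sigma,i)$, for $1\le\sigma\le4$ and $0\le i\le\ell$. For each
$\sigma$, each $i<\ell$ and each digit $0,1,2$, there is an edge from $(\sigma,i+1)$ to
$(\sigma',i)$ of length $e\,3^i$, where $(\sigma',e)$ is read from this table:
\begin{center}
\begin{tabular}{c|ccc}
$\sigma$ & digit $0$ & digit $1$ & digit $2$\\ \hline
$1$ & $(2,1)$ & $(1,1)$ & $(1,2)$\\
$2$ & $(2,1)$ & $(2,1)$ & $(2,1)$\\
$3$ & $(3,0)$ & $(4,1)$ & $(3,2)$\\
$4$ & $(4,0)$ & $(4,1)$ & $(4,2)$
\end{tabular}
\end{center}
Add an edge from $o$ to $(1,\ell)$ of length $1$, and one from $o$ to $(3,\ell)$ of length $M+1$.
Join each $(\sigma,0)$ to $o'$, with length $1$ if $\sigma=3$ and length $0$ otherwise. This makes
$12\ell+6$ edges. Bring the number up to $n$ with isolated edges of length $0$ on new vertices.

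Every path from $o$ to $o'$ has $r$ edges, and is specified by its first edge and $\ell$ digits, the
most significant one first. The path through $(1,\ell)$ with the digits of $j-1$, $1\le j\le M$,
copies the digits before the first $0$ and replaces all remaining digits by $1$. Its length is
therefore $\varphi(j)$. The path through $(3,\ell)$ with the digits of $j-M-1$, $M<j\le2M$, has
length $j+\one\{j\in2A\}$. This is again $\varphi(j)$, because the elements of $2A$ are even.

Index the pairs by the edges, and let $\eta_i$ be the length of edge $i$. Assign to the vertices
real numbers $f(\cdot)$ that are linearly independent over the rationals, and put
\[ a_i=f(\text{head of }i)-f(\text{tail of }i)-\bigl(f(o')-f(o)\bigr)/r. \]
Let $|I|=r$. Then $a(I)=0$ if and only if, within $I$, in-degree minus out-degree equals $-1$ at
$o$, $1$ at $o'$, and $0$ elsewhere. In an acyclic graph this says that $I$ is a path from $o$ to
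$o'$. So $H_1$ is as required. Some set of $r$ edges is not a path, and thus has $a(I)\ne0$.
Multiplying $f$ by a small constant of suitable sign achieves $|a_i|\le1$ and $C_1\ge1$.~\qed

\subsection{The cost of collisions}

With $x=\EE Z$ and $D(Z)=\EE\,d(T)\ge0$, the functional becomes
\begin{equation}\label{deficit}
\Phi(Z)=\psi(x)\,\bigl(C+rx-D(Z)\bigr).
\end{equation}
By (\ref{double}), some deficit is unavoidable if two of the summands of $T$ are likely to take the
same nonzero value. For small $x$, let $U_x$ be the variable with mean $x$ that is uniform on $A$
with probability $4x/(3M+1)$ and zero otherwise.

\begin{lemma}\label{collision}
There is an $x_0>0$ such that, for $0<x\le x_0$,
\[ D(U_x)\le2\binom r2\frac{x^2}{M^2L}\qquad\text{and}\qquad D(Z)\ge3\binom r2\frac{x^2}{M^2L} \]
for every $Z$ with mean $x$ that takes at most $v=L/64$ values, all in $[0,3M]$.
\end{lemma}

\noindent\textbf{Proof.}
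Let $p=\PP(U_x>0)\le4x/(3M)$. By (\ref{values}), $d(T)$ vanishes unless two nonzero summands coincide
or at least three summands are nonzero. As $d(T)\le rM$, one finds
$D(U_x)\le\binom r2p^2/L+r^4Mp^3$. Since $16/9<2$, the first inequality follows for small $x$.

For the second, call a value large if it is at least $1/2$. Let $z_i$ be the large values of $Z$ and
$p_i$ their probabilities. Put $\pi=\sum_ip_i\le2x$ and $y=\EE[Z;Z<1/2]$. Consider three disjoint
events: no summand of $T$ is large; exactly one is large; exactly two are large, and they are equal.
On the first event $T\le r/2\le(M+1)/4$, so $\Delta(T)=T$. On the other two, use that $\Delta$ is
$1$-Lipschitz to remove the summands that are not large. This yields
\begin{align*}
D(Z)\ge{}& r(1-\pi)^{r-1}y
 +r(1-\pi)^{r-1}\sum_ip_i\Delta(z_i)-r^2\pi y\\
&+\binom r2(1-\pi)^{r-2}\sum_ip_i^2\Delta(2z_i)-r^3\pi^2y.
\end{align*}
Take $x_0\le1$ so small that $(1-\pi)^r\ge1/2$ and $r^2\pi+r^3\pi^2\le1$. Then also
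$rp_i\ge2\binom r2p_i^2$. Using $r\ge4$ and (\ref{double}), and then $z_i\le3M$, $y\le1$ and
$r\le M$,
\[ D(Z)\ge y+\frac12\binom r2\sum_ip_i^2
   \ge\binom r2\frac{y^2+\sum_i(p_iz_i)^2}{18M^2}. \]
The numbers $y$ and $p_iz_i$ add up to $x$, and at most $v$ of them are nonzero. By the
Cauchy--Schwarz inequality the numerator is at least $x^2/v=64x^2/L$.~\qed

\medskip
It remains to choose $c$. The function $x\mapsto x^{-1}\log(1+rx/C)$ decreases strictly from the
limit $r/C$ at zero, so one can take
\[ x_0^{-1}\log(1+rx_0/C)<c<r/C. \]
Let $R(x)=\psi(x)(C+rx)$. Since $\psi(x)\le e^{-cx}$, one has $R(x)\le C$ for $x\ge x_0$. On the
other hand $R(0)=C$ and $R'(0)=r-cC>0$, while $D(U_x)=O(x^2)$. Hence $\Phi^*>C$.

Put $\epsilon_1=(\Phi^*-C)/2$. The set $J=\{x\ge0:R(x)\ge\Phi^*-\epsilon_1\}$ is a compact subset of
$(0,x_0)$ on which $\psi>0$. So $\epsilon_2=\min_{x\in J}\psi(x)x^2/(M^2L)$ is positive.

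Let $Z$ take at most $v$ values. Replacing $Z$ by $\min\{Z,3M\}$ does not decrease $\Phi$, so assume
$Z\le3M$. If its mean $x$ lies outside $J$, then $\Phi(Z)\le R(x)<\Phi^*-\epsilon_1$. If $x\in J$,
then (\ref{deficit}) and Lemma~\ref{collision} give
$\Phi(Z)\le\Phi(U_x)-\epsilon_2\le\Phi^*-\epsilon_2$. This proves (\ref{gap}), and with it
Theorem~\ref{many}.~\qed

\section{A prescribed shape for a prescribed mean}\label{anyshape}

Theorem~\ref{shape} is obtained from case (B), with $r=2$. The symbols $A$, $E$ and $L$ are now
given new values.

\paragraph{The target.}
Choose a set $A$ of $L\ge3$ positive integers with two properties:
\begin{enumerate}
\item[(i)] some decreasing affine image of the uniform distribution on $A$ is within L\'evy distance
$\delta/2$ of $F$;
\item[(ii)] $\sum_{z\in A}e_z\,z\ne0$ for all integers $e_z\in[-2L,2L]$ that are not all zero.
\end{enumerate}
To find $A$, approximate $F$ by $L$ points of equal mass, and reflect and shift them to the positive
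half line. Move them slightly, to a rational configuration outside the finitely many hyperplanes
in~(ii), and clear denominators. Let $\bar z$ be the average of $A$, and put
$E=\{0\}\cup\{z+z':z,z'\in A\}$.

\begin{lemma}\label{rigid}
If a distribution $\nu$ has mean $\bar z$ and $\supp\nu+\supp\nu\subset E$, then
$\supp\nu\subset A$.
\end{lemma}

\noindent\textbf{Proof.}
By (ii) and $L\ge3$, $2\bar z\notin E$, so $\nu$ is not a point mass. Let $y\ne y'$ be support
points. Then $2y=z_1+z_2$, $2y'=z_3+z_4$ and $y+y'=z_5+z_6$, with all $z_i\in A\cup\{0\}$, so that
\[ z_1+z_2+z_3+z_4=2z_5+2z_6. \]
By (ii), each element of $A$ occurs an even number of times among $z_1,\ldots,z_4$, and hence so
does $0$. As $y\ne y'$, this forces $z_1=z_2$ and $z_3=z_4$. Thus $\supp\nu\subset A\cup\{0\}$.
Finally, $A\cap E=\emptyset$ by (ii), so $0$ is not a support point.~\qed

\paragraph{The design.}
For an integer $Q\ge2$, put
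\[ H(u)=\lfloor u\rfloor_{QE}-\one\{\lfloor u\rfloor_{QE}\in2QA\},\qquad
   c=\frac1{Q\bar z+1/4}, \]
where $QE$ and $2QA$ denote dilates. This $H$ is bounded, nondecreasing, right-continuous and integer
valued, with $H(0)=0$. Use one pair $(-1,0)$ and, for each jump of $H$ at a point $u$, as many pairs
$(1,u)$ as the size of the jump. After $N$-fold repetition $C_N=\binom N2$ and $H_N=N^2H$. So case
(B) produces this $H$, with $C=1/2$.

The deficit $d(u)=u-H(u)$ satisfies
\begin{equation}\label{dshape}
d(u)\ge\dist(u,QE),\qquad d(u)\ge1\ \text{ if }|u-2Qz|<Q/2\text{ for some }z\in A.
\end{equation}
By (ii), $d(Qz+Qz')=0$ for distinct $z,z'\in A$, while $d(2Qz)=1$. With $D=\EE\,d(T)$ and
$s=c\,(\EE Z+1/4)$, the functional is a positive constant, depending on $Q$, times
\[ e^{1-s}\,(s-cD/2). \]
The uniform distribution on $QA$ has $s=1$ and $D=1/L$. So there is an $\epsilon_Q\in(0,1/Q)$ such
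that $\Phi(Z)\ge\Phi^*-\epsilon_Q$ implies
\begin{equation}\label{near}
e^{1-s}\Bigl(s-\frac{cD}2\Bigr)\ge1-\frac c2\Bigl(\frac1L+\frac1Q\Bigr).
\end{equation}

\paragraph{The limit $Q\to\infty$.}
For each $Q$, let $Z_Q$ be any variable satisfying (\ref{near}). The function $se^{1-s}$ has its
unique maximum $1$ at $s=1$, and $c\to0$. Hence $s\to1$, that is, $\EE Z_Q/Q\to\bar z$. Also
$D\le e^{s-1}(1/L+1/Q)$, which tends to $1/L$.

By (\ref{dshape}), $\EE\,\dist(T/Q,E)\le D/Q\to0$. In particular $\EE(Z_Q/Q-\max E)_+\to0$, so the
variables $Z_Q/Q$ are uniformly integrable. Each of their subsequential limit distributions $\nu$
therefore satisfies the assumptions of Lemma~\ref{rigid}, and is supported on $A$. The second part
of (\ref{dshape}) gives
\[ \sum_{z\in A}\nu(\{z\})^2
   \le\limsup_{Q\to\infty}\sum_{z\in A}\PP\bigl(|Z_Q/Q-z|<\tfrac14\bigr)^2
   \le\limsup_{Q\to\infty}D\le\frac1L. \]
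So $\nu$ is uniform on $A$, and $Z_Q/Q$ converges to this distribution, whichever $Z_Q$ were chosen.

\medskip
\noindent\textbf{Proof of Theorem~\ref{shape}.}
For each $Q$, apply Lemma~\ref{reduction} with $\epsilon=\epsilon_Q$, with
$h<\min\{h_0,\delta/2,1/Q\}$, and with $N$ large. If $X$ is extremal, the corresponding $Z$
satisfies (\ref{near}). With $q=\PP(X\ge1-h^2)\ge(1-\epsilon_Q)m$, the mean constraint gives
\[ \PP(1/2<X<1-h^2)\le2\bigl(m-(1-h^2)q\bigr)\le2m(\epsilon_Q+h^2). \]
So the total variation distance between the distributions of $X$ given $X>1/2$ and given
$X\ge1-h^2$ tends to zero as $Q\to\infty$. Consequently, the distribution of
$(1+2h)(1-X)/(\tau Q)$ given $X>1/2$ converges to the uniform distribution on $A$, uniformly over
extremal $X$. Take $Q$ large and use~(i).~\qed

\section{What remains of the conjecture}\label{after}

The three point property of~\cite{meester} extends to all positive weights for $n=2$, in the form of
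Theorem~\ref{two}. For $n\ge3$ there is no neighbourhood of the equal weights on which it holds for
all $m$ and $t$. Any argument that bounds the number of support points for equal weights by a
constant, or even by a polynomial in $n$, must therefore use that the weights are exactly equal.

The examples have two limitations. Their additional support points lie in a small cluster near $1$,
and the probabilities $p_w(m,t)$ are small. Also, the exponential bound has been proved only for
$m$ close to $1$; for fixed $m$, Theorem~\ref{shape} gives no rate.

Let $V(n)\le\infty$ be the least number of support points that suffices to attain $p_w(m,t)$ for all
positive weights and all $m$ and $t$. By Theorem~\ref{two} and the three point solutions
in~\cite{meester}, $V(2)=3$. By Theorem~\ref{many}, $V(n)\ge\max\{4,2^{n/12-8}\}$ for $n\ge3$. We
have no upper bound for $n\ge3$, and propose the following weak substitute for the three point
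property.

\begin{conjecture}
$V(n)$ is finite for every $n$.
\end{conjecture}

\end{document}
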